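# One Comparison Suffices: A Simpler Proof of the Error Bound for GSW Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sample is most useful when it can serve several measures at once. For this purpose Yan *et al.* introduced GSW sampling in their forecasting system FlashP. Their main theorem bounds the relative error of an estimated sum by $\sqrt{\theta/\mathbf E[|S_\Delta|]}$, where $S_\Delta$ is the sample and $\theta$ quantifies the mismatch between weights and measure. Their proof bounds the variance and the expected sample size separately and then combines the two bounds. We give a proof that needs neither bound. One comparison between two rows yields an inequality that holds for every sample, and the theorem is its expectation. As by-products, we obtain a confidence interval based on the observed sample size, and the best possible dependence on $\theta$.

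## 1 Introduction

Analytical systems often answer aggregation queries from a sample drawn before the queries are known. When a table has many measures, storing one weighted sample for each is expensive, so it matters how well a sample drawn with weights $\mathbf w$ estimates sums of a different vector $\mathbf m$.

**The theorem and its known proof.** Yan *et al.* [9, Theorem 3] answer this question for GSW (*Generalized Smoothed Weighted*) sampling. Their proof [9, Appendix A.2], the only one we know of, has four steps: i) compute the variance of each row from its inclusion probability; ii) bound the total variance using the largest ratio $m_i/w_i$; iii) compute the expected sample size and bound it using the smallest ratio; and iv) eliminate the sampling parameter between the two bounds.

**Contributions and organization.** We prove the same theorem, with the same hypotheses and constant, replacing steps ii)–iv) by a single termwise comparison. The original proof is already short and elementary, so the saving is modest in absolute terms. The shorter argument also gives a stronger statement, which holds for each sample rather than only on average. It adapts an idea that Daliri *et al.* [3] used for priority sampling, but it invokes no result of [3] or [9].

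Section 2 fixes the setting and explains the idea. Section 3 states the theorem and the by-products, and Section 4 discusses related work. Complete proofs are in Appendix A; the main theorem needs only Appendix A.1.

## 2 Solution Overview

**Sampling model.** Let $[n]$, with $n\ge1$, be the rows selected by a query. Row $i$ has a measure $m_i>0$ and a weight $w_i>0$, and the target is $M=\sum_{i=1}^n m_i$. Given $\Delta>0$, GSW sampling keeps the rows independently, row $i$ with probability $w_i/(\Delta+w_i)$. Let $S_\Delta\subseteq[n]$ be the set of kept rows. As in [9, Appendix A.2], rows outside the query are not counted in $S_\Delta$. The estimate is that of Horvitz and Thompson [5]:

$$
\hat M=\sum_{i=1}^n\hat m_i,\qquad
\hat m_i=\begin{cases} m_i(\Delta+w_i)/w_i & \text{if } i\in S_\Delta,\\ 0&\text{otherwise.}\end{cases}
$$

**Error metrics.** The *relative error* and the *relative standard deviation* are

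$$
\mathrm{RE}(\hat M)=\frac{\mathbf E[|\hat M-M|]}{M},\qquad
\mathrm{RSTD}(\hat M)=\frac{\sqrt{\mathbf E[(\hat M-M)^2]}}{M}.
$$

**Definition 1 (Consistency [9]).** Put $\underline\theta=\min_i m_i/w_i$ and $\overline\theta=\max_i m_i/w_i$. Then $\mathbf w$ is called *$(\underline\theta,\overline\theta)$-consistent* with $\mathbf m$, with *consistency scale* $\theta=\overline\theta/\underline\theta$.

Positivity of the measure is implicit in [9]: a zero value makes $\underline\theta=0$ and the bound vacuous.

### 2.1 Overview of Our Approach

A sampled row reports its true value $m_i$ plus an *overshoot*

$$
d_i=\Delta\, m_i/w_i .
$$

For example, take $\mathbf m=[5,20,30]$, $\mathbf w=[5,10,30]$ and $\Delta=10$. When sampled, the rows report $15$, $40$ and $40$. The overshoots are $10$, $20$ and $10$, and $\theta=2$.

In general, $\theta$ is the largest ratio of two overshoots. Hence *no row overshoots by more than $\theta$ times what any sampled row reports*. The variance of row $i$ is $m_id_i$, and the reports add up to $\hat M$. Summing the comparison over all pairs consisting of a row and a sampled row therefore relates the variance directly to the estimate, and the sample size enters simply as a count of terms.

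## 3 Analysis of the Generalized Weighted Sampler

### 3.1 Accuracy Guarantee for Every Sample

Below, $\mathbf{Var}[\hat M]$ is the ordinary, unconditional variance. It is a fixed number, whereas $|S_\Delta|$ and $\hat M$ are random.

**Theorem 2 (Efficiency of GSW, sample by sample).** *Let $\mathbf w$ have consistency scale $\theta$ with respect to $\mathbf m$. Then $\hat M$ is unbiased, and every outcome of the sampling satisfies*

$$
|S_\Delta|\cdot\mathbf{Var}[\hat M]\le\theta\,M\hat M. \tag{1}
$$

*Consequently,*

$$
\mathrm{RE}(\hat M)\le\mathrm{RSTD}(\hat M)\le\sqrt{\frac{\theta}{\mathbf E[|S_\Delta|]}}. \tag{2}
$$

Unbiasedness and (2) together are Theorem 3 of [9]. Both proofs rely on additivity of variance and on the Cauchy–Schwarz inequality for $\mathrm{RE}\le\mathrm{RSTD}$. Table 1 compares the remaining work.

**Table 1: The two proofs**

| | Proof in [9] | Appendix A.1 |
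|---|---|---|
| Computed from inclusion probabilities | mean, variance, expected sample size | mean only |
| Separate upper bound on the variance | needed | not needed |
| Separate upper bound on $\mathbf E[\lvert S_\Delta\rvert]$ | needed | not needed |
| Eliminating $\Delta$ between bounds | needed | not needed |
| Uses of consistency | two | one |
| Final inequality holds | in expectation | for every sample |

### 3.2 Two By-products

**Using the observed sample size.** The expectation in (2) depends on all rows selected by the query, including those that were not sampled. Inequality (1) lets us use the number of sampled rows instead, which is available at query time.

**Corollary 3 (Observable confidence interval).** *Let $0<\gamma<1$. With probability at least $1-\gamma$, either $S_\Delta$ is empty or*

$$
e^{-\varepsilon}\hat M\le M\le e^{\varepsilon}\hat M,\qquad\text{where }\ \varepsilon=\sqrt{\frac{\theta}{\gamma\,|S_\Delta|}}.
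$$

Any upper bound on $\theta$ may be used here, for instance the consistency scale of the whole table.

**How tight is the factor $\theta$?** One more elementary step gives the optimal factor. It is the constant of Kantorovich's inequality [6], and the proof follows Rennie's argument for that inequality [7].

**Proposition 4 (Best constant).** *In (2), $\theta$ can be replaced by $(1+\theta)^2/(4\theta)$. For each $\theta\ge1$, no smaller number is valid for all instances with that consistency scale.*

For example, at $\theta=2$ the factor drops from $2$ to $9/8$.

## 4 Related Work

**Simple analyses of weighted samplers.** The closest argument to ours is due to Daliri *et al.* [3, Claim 4]. They observe that each item in a priority sample contributes at least a common threshold amount to the estimate, and then take expectations using unbiasedness. This idea is theirs. In their setting the weights equal the measure, the sample size is fixed, and the threshold is random. We apply it with a random sample size and mismatched weights, and merge it with the variance estimate into the single inequality (1). The usual analysis of threshold sampling [4], recalled in [3, Section 1.1], bounds variance and sample size separately, as [9] does.

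**Sampling with mismatched weights.** Before [9], Cohen [1] studied the quantity $\theta$ under the name *disparity*. Her Theorem 2.1 gives the error bound $\sqrt{\theta/(qk)}$ for probability-proportional-to-size sampling with size parameter $k$. There $\theta$ is taken over the whole table, and $q$ is the query's share of the total measure. She also notes in [2] that the number of samples falling in a query can be used to form confidence intervals; Corollary 3 is an explicit interval of this kind for GSW. The constant in Proposition 4 is classical in statistics as the price of using inexact weights [8].

## 5 Conclusions

The error bound for GSW sampling follows from comparing the overshoot of an arbitrary row with the report of a sampled row. Summing this comparison gives an inequality for each sample, and averaging gives the theorem of Yan *et al.* The expected sample size never has to be computed or estimated.

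## A Missing Details

### A.1 Proof of Theorem 2

By construction $\mathbf E[\hat m_i]=m_i$, so $\mathbf E[\hat M]=M$. With $d_i=\Delta m_i/w_i$, the variable $\hat m_i$ is either $0$ or $m_i+d_i$. Thus $\hat m_i^2=(m_i+d_i)\hat m_i$, and taking expectations gives $\mathbf{Var}[\hat m_i]=m_id_i$.

For any row $i$ and any sampled row $j$ we have $d_i\le\theta d_j\le\theta\hat m_j$. Since the rows are independent,

$$
|S_\Delta|\cdot\mathbf{Var}[\hat M]
=\sum_{j\in S_\Delta}\sum_{i=1}^n m_id_i
\le\theta\sum_{j\in S_\Delta}\sum_{i=1}^n m_i\hat m_j
=\theta M\hat M .
$$

This is (1). Its expectation is $\mathbf E[|S_\Delta|]\cdot\mathbf{Var}[\hat M]\le\theta M^2$, which is the second inequality in (2). The first is Cauchy–Schwarz. $\square$

### A.2 Proof of Corollary 3

By Chebyshev's inequality, $(\hat M-M)^2\le\mathbf{Var}[\hat M]/\gamma$ with probability at least $1-\gamma$. Suppose this event occurs and $S_\Delta\neq\emptyset$. Then $\hat M>0$, and $x=\ln(\hat M/M)$ satisfies

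$$
x^2\le e^x+e^{-x}-2=\frac{(\hat M-M)^2}{M\hat M}
\le\frac{\mathbf{Var}[\hat M]}{\gamma M\hat M}\le\frac{\theta}{\gamma|S_\Delta|}.
$$

The first step follows from the power series of the exponential, and the last is (1). Hence $|x|\le\varepsilon$. $\square$

### A.3 Proof of Proposition 4

Let $a=\min_i d_i$ and $b=\max_i d_i$, so that $b/a=\theta$. A sampled row has $\hat m_i\ge d_i\ge a$, and so $(\hat m_i-a)(b-d_i)\ge0$. Expanding,

$$
\hat m_id_i+ab\le b\,\hat m_i+a\,d_i\le(a+b)\,\hat m_i .
$$

Sum over $i\in S_\Delta$ and take expectations. Since $\sum_i m_id_i=\mathbf{Var}[\hat M]$ by Appendix A.1,

$$
\mathbf{Var}[\hat M]+ab\,\mathbf E[|S_\Delta|]\le(a+b)M .
$$

Applying $4xy\le(x+y)^2$ to the two nonnegative terms on the left gives

$$
\mathrm{RSTD}(\hat M)^2\cdot\mathbf E[|S_\Delta|]\le\frac{(a+b)^2}{4ab}=\frac{(1+\theta)^2}{4\theta}.
$$

For optimality, take $\mathbf m=[1,1]$ and $\mathbf w=[1,\theta]$, whose consistency scale is $\theta$. Then

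$$
\mathrm{RSTD}(\hat M)^2\cdot\mathbf E[|S_\Delta|]
=\frac{\Delta(1+1/\theta)}{4}\left(\frac1{\Delta+1}+\frac{\theta}{\Delta+\theta}\right),
$$

which tends to $(1+\theta)^2/(4\theta)$ as $\Delta\to\infty$. $\square$
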